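# How Much Expressiveness Does Sampling Buy? The Weisfeiler–Leman Margin of the MuseGNN Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

MuseGNN obtains node embeddings by minimizing a convex energy over sampled subgraphs, tied together by a penalty of weight $\gamma$. These minimizers can separate graphs that the Weisfeiler–Leman (WL) test cannot. We ask how large the separation can be at each level $k$ of the WL hierarchy. Under independent node sampling, on graphs where every edge has an endpoint of bounded degree, the answer for the ReLU model is
$$\Theta\!\left(\frac{1}{(1+\gamma)\sqrt k}\right),$$
uniformly in $k$ and $\gamma$. Thus the energy escapes every WL level at every finite coupling, yet WL colors predict its expected outputs at a rate independent of graph size and embedding dimension. We also give two bounds for arbitrary graphs. One shows that the summary embeddings of the linear model are within $e^{-\Omega(\sqrt k)}$ of a $k$-WL invariant in root mean square, whatever the degrees.

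## 1 Introduction

Unfolded graph neural networks (GNNs) derive their layers from descent steps on a graph-regularized energy. To scale them, Jiang et al. (2025) introduced MuseGNN, whose energy is a sum over sampled subgraphs. A node receives one embedding per subgraph, and a penalty of weight $\gamma$ pulls these toward a shared summary.

They examine two extremes. At $\gamma=\infty$, independent node sampling recovers a full-graph energy in expectation, and the minimizers of that energy are limited by 1-WL. At $\gamma=0$, examples show that subgraph energies can exceed 1-WL. This raises a quantitative question: *how far can the minimizers get from everything that $k$-WL computes, and how does $\gamma$ control the distance?*

We measure this by the largest gap that a 1-Lipschitz output layer can create between the expected predictions at two $k$-WL-equivalent nodes. We call this gap the *margin*. There are three contributions.

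1. We bound the margin by $O(1/((1+\gamma)\sqrt k))$ for every convex node penalty minimized at zero (Section 3). Hubs of any degree are allowed, provided no two are adjacent.
2. We match this bound for the nonnegativity penalty used by MuseGNN, simultaneously in $k$ and $\gamma$ (Section 3).
3. For arbitrary graphs, we bound the average margin in terms of the average degree. We also show that, in the linear model, the summary embeddings have a far smaller margin than the subgraph embeddings (Section 4).

Table 1 places the main result among earlier ones.

| Model | Exceeds 1-WL | Exceeds every $k$-WL | Size of the gap |
|---|---|---|---|
| Full-graph energy (Jiang et al.) | no | no | $0$ |
| Subgraph energy, $\gamma=0$ (Jiang et al.) | yes | not addressed | no rate stated |
| Random-color GNNs (Nerem et al.) | yes | yes | no rate stated |
| MuseGNN energy, all $\gamma<\infty$ (this paper) | yes | yes | matching bounds |

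*Table 1: Comparisons with the WL hierarchy.*

## 2 Background and Motivation

### 2.1 The Sampling-Based Energy

**Notation.** Let $G=(V,E)$ be a finite simple graph with base predictions $f_v=f(X;W)_v\in\mathbb R^d$, normalized so that $\|f_v\|\le1$ in Euclidean norm. As in Proposition 3.1 of Jiang et al., a sample $S\subseteq V$ contains each node independently with probability $p\in(0,1)$. The Laplacian of the induced subgraph $G[S]$ is $L_S$.

**The energy.** Fix $\lambda>0$, $\gamma\in[0,\infty)$, and a closed proper convex function $\zeta$ minimized at $0$. The *ReLU penalty* is the indicator of the nonnegative orthant. As the number of subgraphs grows, the normalized MuseGNN energy becomes
$$\mathbb E\Big[\|Y_S-f_S\|_F^2+\lambda\operatorname{tr}(Y_S^\top L_SY_S)+\gamma\|Y_S-M_S\|_F^2+\sum_{v\in S}\zeta(Y_{S,v})\Big].\tag{1}$$
The variables are one matrix $Y_S$ for each subset $S$ and the summary $M$. Write $y_v(S)$ for the minimizing embeddings. Then $M_v=\mathbb E[y_v(S)\mid v\in S]$, which we take as the definition of $M$ when $\gamma=0$. Minimizers for finitely many independent subgraphs converge to these almost surely (Appendix A.1).

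**The WL hierarchy.** We use folklore $k$-WL, so 1-WL is color refinement. We need only its characterization by the bijective pebble game (Cai et al., 1992; Hella, 1996).

A *$k$-system* is a family of injective partial maps from $V$ to $V$ with these properties:

- Each member has at most $k+1$ pairs and preserves $f$, adjacency and non-adjacency.
- The family is closed under restriction.
- Each member $\varphi$ with at most $k$ pairs has a *response*: a permutation $\pi$ of $V$ such that $\varphi\cup\{u\mapsto\pi u\}$ is a member for every $u$.

A map is *safe* if it belongs to some $k$-system. Nodes $v,v'$ have the same stable $k$-WL color, written $v\equiv_k v'$, exactly when $\{v\mapsto v'\}$ is safe. A *class* is an equivalence class of this relation. Two graphs are compared through their disjoint union.

### 2.2 Why a Margin?

MuseGNN predicts with $g(y_v(S))$ for an output layer $g$. Exact distinguishability counts any difference between the laws of two embeddings, however small. A margin $\varepsilon$ says more: to separate the expected predictions by one unit, $g$ needs Lipschitz constant at least $1/\varepsilon$.

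### 2.3 Earlier Results and Techniques

Node dropout takes GNNs beyond 1-WL (Papp et al., 2021), and random features give universality at each fixed graph size (Abboud et al., 2021). Closest to our question, Nerem et al. (2026, Theorem 8) show that for each $k$ some Lipschitz GNN with two random colors separates a $k$-WL-equivalent pair. Their network may depend on $k$, and the statement gives no rate. Quantitative expressivity has also been studied around 1-WL (Böker et al., 2023) and under edge perturbations (Zhang et al., 2026). We know of no earlier matching bounds across the hierarchy for a sampling-based GNN.

Our upper bound borrows the idea of conditioning on a few variables from correlation rounding (Barak et al., 2011), and carries it out inside the pebble game. The lower bound uses the parity gadgets of Cai et al. (1992) in the gap form of Atserias and Dawar (2019), with the local consistency argument of Grigoriev (2001) and Schoenebeck (2008). What we add is a way for a fixed convex energy to read these gadgets at the optimal scale. Theorem 4.2 uses Galerkin approximation in polynomial chaos (Ghanem and Spanos, 1991). Related energy estimates appear in homogenization (Duerinckx and Gloria, 2022).

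## 3 The Margin of the MuseGNN Energy

Let $\mathcal W(v,v')$ be the 1-Wasserstein distance between the law of $y_v(S)$ given $v\in S$ and the law of $y_{v'}(S)$ given $v'\in S$. Equivalently,
$$\mathcal W(v,v')=\sup_{g\ \text{1-Lipschitz}}\Big|\mathbb E[g(y_v)\mid v\in S]-\mathbb E[g(y_{v'})\mid v'\in S]\Big|.$$

**Definition 3.1.** Let $\mathcal G_\Delta$ consist of the graphs in which every edge has an endpoint of degree at most $\Delta$. The margin $\varepsilon_k(\gamma)$ is the supremum of $\mathcal W(v,v')$ over $G\in\mathcal G_\Delta$, all dimensions $d$, all normalized $f$, and all pairs $v\equiv_kv'$.

This family includes bounded-degree graphs, with or without a virtual node, and bipartite graphs with bounded degree on one side. All proofs are in Appendix A.

**Theorem 3.2.** *Fix $p\in(0,1)$, $\lambda>0$ and an integer $\Delta\ge4$. There are $c,C>0$ such that, with the ReLU penalty,*
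$$\frac{c}{(1+\gamma)\sqrt k}\ \le\ \varepsilon_k(\gamma)\ \le\ \frac{C}{(1+\gamma)\sqrt k}\qquad\text{for all }k>\Delta\text{ and }\gamma\in[0,\infty).$$
*The upper bound holds with the same $C$ for every closed proper convex $\zeta$ minimized at $0$.*

In particular, when $(1+\gamma)\varepsilon$ is small, WL dimension $\Theta(((1+\gamma)\varepsilon)^{-2})$ is necessary and sufficient to determine every expected 1-Lipschitz prediction within $\varepsilon$. Increasing $\gamma$ reduces the margin at all these levels by the same factor, up to constants.

## 4 From Separated Hubs to Arbitrary Graphs

**Subgraph embeddings.** The proof of the upper bound also gives a polynomial rate when hubs may be adjacent.

**Theorem 4.1.** *Let $G$ be any graph, with average degree $\bar d$. Choose $v$ uniformly and then $v'$ uniformly from its class. For every $\zeta$ as above,*
$$\mathbb E\,\mathcal W(v,v')\le C(p,\lambda,\gamma)\,(1+\bar d)\,k^{-1/7}.$$

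**Summary embeddings.** For the linear model, the summary obeys a much stronger bound with no dependence on degrees.

**Theorem 4.2.** *Let $\zeta=0$, $k\ge1$ and $s=\sqrt{(1-p)\lambda(k+1)/(1+\gamma)}$. On every graph there is a matrix $\widetilde M$, with rows constant on classes, such that*
$$\|M-\widetilde M\|_F\le(1+s^2)\min\big\{s^{2k},\,(1+2/s)^{-\lfloor k/2\rfloor}\big\}\,\|f\|_F.$$

The relative error is $O(\gamma^{-k})$ for fixed $k$, and $e^{-\Omega(\sqrt k)}$ for fixed $\gamma$. The subgraph embeddings admit no such rate, even on average over nodes.

**Proposition 4.3.** *Let $\zeta$ be zero or the ReLU penalty. There is $c=c(p,\lambda,\gamma)>0$ such that, for every $k$, some instance in $\mathcal G_4$ contains at least $c|V|$ disjoint pairs $v\equiv_kv'$ with $\mathcal W(v,v')\ge c/\sqrt k$.*

So it matters that MuseGNN applies its output layer to the subgraph embeddings. In the linear model, averaging them first would replace a polynomial margin by a stretched-exponentially small one.

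## 5 Conclusion

Sampling takes a fixed convex graph energy beyond the whole WL hierarchy, by an amount that can be determined. On $\mathcal G_\Delta$, the worst-case advantage of MuseGNN over $k$-WL has order $1/((1+\gamma)\sqrt k)$. This describes the full range between the decoupled and full-graph regimes.

## Appendix A: Proofs

### A.1 Stability of the Minimizers

Let $n_v$ be the number of sampled neighbors of $v$, and put
$$t=\frac{\lambda}{1+\gamma},\qquad\beta=\frac{\gamma}{1+\gamma},\qquad\psi=\frac{\zeta}{2(1+\gamma)},\qquad\alpha_v=\frac{t\deg v}{1+t\deg v}.$$
For a *source* $z\in\mathbb R^{V\times d}$, let $y(S;z)$ be the solution of
$$(1+tn_v)y_v+\partial\psi(y_v)\ \ni\ z_v+t\sum_{w\in S,\ w\sim v}y_w\qquad(v\in S).\tag{2}$$
These are the optimality conditions of a strongly convex problem, so the solution exists and is unique. By monotonicity of $\partial\psi$, the map from the right side of (2) to $y_v$ is $1/(1+tn_v)$-Lipschitz. It also fixes $0$.

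The *stopped walk* on $G[S]$ stops at its current node $x$ with probability $1/(1+tn_x)$, and otherwise moves to a uniform sampled neighbor. Started at $v$, it stops at $x$ with probability $(I+tL_S)^{-1}_{vx}$. Extending this matrix by zeros, set
$$Q_{vx}=\mathbb E[(I+tL_S)^{-1}_{vx}\mid v\in S].$$
The matrix $Q$ is symmetric and stochastic.

**Lemma A.1.** *Let $Z=\max_x\|z_x\|$ and $y_v^\circ=y_v(\{v\};z)$. For distinct $u,v\in S$:*

*(a) $\|y_v\|\le Z$, and $\|y_v(S;z)-y_v(S;\tilde z)\|\le\sum_x(I+tL_S)^{-1}_{vx}\|z_x-\tilde z_x\|$.*

*(b) $\|y_v-y_v^\circ\|\le2Z\alpha_v$.*

*(c) $\|y_v(S)-y_v(S\setminus u)\|\le2Z\Pr[\text{the stopped walk from }v\text{ visits }u]$.*

*Proof.* Subtract two copies of (2). The vector $e$ of distances satisfies $((I+tL_S)e)_x\le\|z_x-\tilde z_x\|$, and the inverse of $I+tL_S$ is nonnegative. This gives (a), with $\tilde z=0$ for its first claim.

For (b), note that $y_v^\circ$ solves the equation at $v$ with right side $z_v+tn_vy_v^\circ$.

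For (c), add $ty_x(S\setminus u)$ to both sides of the equation for $S\setminus u$ at each neighbor $x$ of $u$. With the convention $e_u=2Z$, the distances satisfy $(1+tn_x)e_x\le t\sum_{w\in S,\,w\sim x}e_w$ for $x\ne u$. Iterating gives the claim. ∎

Define $(\mathsf Tz)_v=\mathbb E[y_v(S;z)\mid v\in S]$. Completing the square in (1) shows that its minimizer is $y(S;z)$, where
$$z=(1-\beta)f+\beta\,\mathsf Tz.\tag{3}$$
By (a), the right side is a $\beta$-contraction in the maximum row norm. Hence (3) characterizes the minimizer.

With $m$ independent subgraphs, $\mathsf T$ is replaced by an empirical average $\mathsf T_m$. The two fixed points differ by at most $\gamma\max_v\|(\mathsf T_mz-\mathsf Tz)_v\|$, which tends to zero almost surely.

The source in (3) need not be constant on classes. The next lemma reduces to the case where it is. Write $\mathcal W_z$ for the distance computed with source $z$.

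**Lemma A.2.** *There is a source $\bar z$, constant on classes and with rows of norm at most $1$, such that*
$$\mathcal W(v,v')\le\mathcal W_{\bar z}(v,v')+e_v+e_{v'},\qquad e=Q(I-\beta Q)^{-1}\omega.$$
*Here $\omega_v$ is the average of $\mathcal W_{\bar z}(v,\cdot)$ over the class of $v$.*

*Proof.* Let $\mathsf A$ average over classes, and let $\bar z$ be the fixed point of $\bar z=(1-\beta)f+\beta\mathsf{AT}\bar z$. Since $\|(\mathsf T\bar z-\mathsf{AT}\bar z)_v\|\le\omega_v$, the distances $a_v=\|z_v-\bar z_v\|$ satisfy $a\le\beta Qa+\omega$. Thus $a\le(I-\beta Q)^{-1}\omega$. Now apply Lemma A.1(a). ∎

### A.2 Coupling Two Samples through the Pebble Game

A *state* consists of a safe map $\varphi$ with at most $k$ pairs and one bit for each pair. Its *slack* is $k-|\varphi|$. A state specifies laws for two samples $S,S'$. For each pair $u\mapsto u'$, the bit fixes whether $u\in S$ and whether $u'\in S'$. These nodes are *pinned*, and all others are sampled independently. Primes refer to the second sample.

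There are two operations. Each uses a response $\pi$ to the current map.

- To *pin* a new node, add $u\mapsto\pi u$ with a fresh Bernoulli($p$) bit. This uses one unit of slack. Since $\pi$ is a bijection, we may choose the new node on either side.
- To *complete* the state, draw the rest of $S$ and set $S'=\pi(S)$.

Any adaptive sequence of pins, followed by completion, couples the two laws of the initial state. At completion, $\pi$ preserves classes and maps the sampled neighbors of each pinned $v$ onto those of $v'$.

For $\rho\in(0,1)$, consider simple random walk on $G[S]$, run for an independent number $J$ of steps with $\Pr[J\ge j]=\rho^j$. An isolated node makes no steps. Let $h(v,u)$ be the probability, given $S$, that this walk from $v$ visits $u$. Then $h(u,u)=1$, and
$$\sum_{u\ne v}h(v,u)\le\frac1{1-\rho},\qquad n_v\,h(v,u)=\rho\sum_{w\in S,\ w\sim v}h(w,u)\quad(u\ne v).\tag{4}$$

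**Lemma A.3.** *Consider a state with slack at least an integer $q\ge1$, in which $v$ is pinned and present. Suppose a vector-valued function $F$ satisfies*
$$\|F(S)\|\le B,\qquad\|F(S)-F(S\setminus u)\|\le B\,h(v,u)$$
*for every $S$ consistent with the state and every unpinned $u\in S$. Then at most $q$ adaptive pins reduce the expected conditional variance of $F$ to at most $16B^2/(p(1-\rho)^2q)$.*

*Proof.* Put $H=1/(1-\rho)$ and $N=\lfloor pq/(4H)\rfloor$. If $N=0$, the trivial bound $B^2$ suffices. Otherwise $N\ge pq/(8H)$.

First ignore the budget and run $N$ walks from $v$. To take a step, inspect the current node's neighbors in uniformly random order, revealing their bits, until one is present. Given $S$, the walks are independent and have the law above. Given the transcript, the unrevealed bits remain independent Bernoulli($p$).

A present node that remains unrevealed was missed by every walk. The Efron–Stein inequality, summed over coordinates, therefore bounds the expected conditional variance by
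$$B^2\,\mathbb E\sum_{u\in S\setminus v}(1-h(v,u))^Nh(v,u)^2\le\frac{B^2H}{N}\le\frac{8B^2H^2}{pq}.$$
Here we used $x(1-x)^N\le1/N$ and (4).

Now stop after $q$ new bits. Every newly revealed present node causes a step. So if the run is cut short, either the walks have total length at least $pq/2$, or the first $q$ fresh bits contain fewer than $pq/2$ ones.

The total length has mean at most $pq/4$ and variance at most $NH^2$. By Chebyshev's inequality, the two events have probabilities at most $4H/(pq)$ and $4/(pq)$. A run that is cut short leaves variance at most $B^2$. Adding the three contributions proves the lemma. ∎

Let $\mathcal L$ be a union of classes. For $w\in\mathcal L$, let $r_w(S)$ be vectors that vanish when $w\notin S$ and satisfy
$$\|r_w(S)\|\le B,\qquad\|r_w(S)-r_w(S\setminus u)\|\le B\,h(w,u)\quad(u,w\in S).\tag{5}$$
For $b\ge0$, let $\delta(b)$ be the supremum of $\|\mathbb Er_w-\mathbb Er'_{w'}\|$ over states of slack at least $b$ and pinned present nodes $w\in\mathcal L$. An empty supremum is zero. Write $\bar r_v$ for the average of $r_w$ over the sampled neighbors of $v$, with value zero if there are none.

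**Lemma A.4.** *Let $U$ be a set of pinned present nodes in a state with slack at least $b+5|U|q+1$, where $q\ge1$ is an integer. Put*
$$\mathcal E=\delta(b)+\frac{10B}{p^{3/2}\rho(1-\rho)\sqrt q}.$$
*There is a single coupling, obtained by pinning and completion, such that for every $v\in U$:*

*(i) $\mathbb E\|r_v-r'_{v'}\|\le\mathcal E$ if $v\in\mathcal L$;*

*(ii) $\mathbb E\|\bar r_v-\bar r'_{v'}\|\le\mathcal E$ if all neighbors of $v$ lie in $\mathcal L$.*

*Proof.* While some $v\in U$ has between $1$ and $q$ unpinned neighbors, pin them all. This uses at most $|U|q$ pins. Condition on the outcome, and put $\bar n_v=\mathbb En_v$.

If $\bar n_v=0$, then (ii) is trivial. Otherwise, since $v$ has either no unpinned neighbors or more than $q$,
$$n_v\le\bar n_v/p,\qquad\mathbb E|1-n_v/\bar n_v|\le1/\sqrt{pq}.\tag{6}$$
The same holds for $v'$, with the same $\bar n_v$.

In case (ii), put $F_v=\bar n_v^{-1}\sum_{w\sim v}r_w$. By (4)–(6), it satisfies the hypothesis of Lemma A.3 with bound $B/(p\rho)$. Apply that lemma in turn to each relevant $r_v,r'_{v'},F_v,F'_{v'}$. This uses at most $4|U|q$ pins, and later pins cannot increase an expected conditional variance. The resulting state $P$ has slack at least $b+1$. Complete it.

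Claim (i) follows by comparing $r_v$ and $r'_{v'}$ with their means given $P$.

For (ii), pair each neighbor $w$ with $\pi w$. Conditioning both to be present gives a state of slack at least $b$. Therefore
$$\|\mathbb E[F_v-F'_{v'}\mid P]\|\le\delta(b)\,\mathbb E[n_v\mid P]/\bar n_v.$$
The right side has mean $\delta(b)$. The deviations of $F_v$ and $F'_{v'}$ from their conditional means add at most $8B/(p^{3/2}\rho(1-\rho)\sqrt q)$. Finally, the two sampled degrees agree under the coupling, so
$$\bar r_v-\bar r'_{v'}=(F_v-F'_{v'})+(1-n_v/\bar n_v)(\bar r_v-\bar r'_{v'}).$$
By (6), the last term has expected norm at most $2B/\sqrt{pq}$. ∎

### A.3 The Upper Bound in Theorem 3.2

Constants in this subsection depend only on $p,\lambda,\Delta$. Call a node *light* if its degree is at most $\Delta$, and *heavy* otherwise. Put $\theta=\lambda\Delta/(1+\lambda\Delta)$. Light nodes have $\alpha_v\le\min\{t\Delta,\theta\}$. We first work with the source $\bar z$ of Lemma A.2, for which $y^\circ$ is constant on classes.

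**Step 1: a simultaneous coupling.** Let $\mathcal L$ be the light nodes, and set $r_w=y_w-y_w^\circ$ for present $w\in\mathcal L$. Heavy nodes are never adjacent. So along a path of $j\ge1$ moves from a light node, the continuation probabilities of the stopped walk multiply to at most $t\Delta\,\theta^{\lfloor(j-1)/2\rfloor}$. Lemma A.1(b,c) then gives (5) with
$$\rho=\sqrt\theta,\qquad B=2t\Delta/\theta.$$

Consider a completed coupling and a pinned present $v$. If $v$ is light, then $y_v-y'_{v'}=r_v-r'_{v'}$. If $v$ is heavy, the sampled degrees of $v$ and $v'$ agree, as do the sums of $y^\circ$ over their sampled neighbors. Hence (2) gives $\|y_v-y'_{v'}\|\le\alpha_v\|\bar r_v-\bar r'_{v'}\|$.

Define $\mathcal E(b)=\delta(\theta b)+C_1t/\sqrt{1+b}$ for a large constant $C_1$. For any state of slack at least $b$, and any set $U$ of at most $\Delta$ pinned present nodes, one coupling achieves
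$$\mathbb E\|y_v-y'_{v'}\|\le\begin{cases}\mathcal E(b),&v\in U\text{ light},\\ \alpha_v\,\mathcal E(b),&v\in U\text{ heavy}.\end{cases}\tag{7}$$
To see this, put $q=\lfloor((1-\theta)b-1)/(5\Delta)\rfloor$. If $q\ge1$, apply Lemma A.4 with $\theta b$ in place of $b$. Otherwise $b$ is bounded by a constant, and we complete at once and use $\|r_w\|\le B$.

**Step 2: closing the recursion.** Let $x$ be light, pinned and present, in a state of slack at least $b\ge\Delta$. Pin its neighbors and apply (7) to those that are present. By (2),
$$\mathbb E\|y_x-y'_{x'}\|\le\alpha_x\,\mathcal E(b-\Delta).\tag{8}$$
In particular,
$$\delta(b)\le\theta\,\delta(\theta(b-\Delta))+\frac{Ct}{\sqrt{1+b}}.$$

Let $A=\sup_{b\ge0}\sqrt{1+b}\,\delta(b)$. This is finite because slack is at most $k$. For $b$ above a constant $b_0\ge\Delta$,
$$\theta\sqrt{\frac{1+b}{1+\theta(b-\Delta)}}\le\theta^{1/4}.$$
For smaller $b$, use $\delta(b)\le2B$. Thus $A\le\max\{Ct,\ \theta^{1/4}A+Ct\}$, and so $A=O(t)$.

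Now start from $\{v\mapsto v'\}$ with bit $1$. Its slack is $k-1\ge\Delta$. Using (7) for heavy $v$ and (8) for light $v$, we obtain
$$\mathcal W_{\bar z}(v,v')\le C\alpha_v\,t/\sqrt k.\tag{9}$$

**Step 3: returning to the true source.** Let $\mathbf h$ be the indicator vector of the heavy nodes. From a heavy $v$, the stopped walk moves once and then stops with probability at least $p\alpha_v(1-\theta)$, averaged over $S$. Hence $((I-Q)\mathbf h)_v\ge p(1-\theta)\alpha_v$. At a light node, $((I-Q)\mathbf h)_v\ge-t\Delta$. Since $(1-\beta)\lambda=t$,
$$(I-\beta Q)(\mathbf h+2\lambda\Delta\mathbf 1)\ \ge\ (I-Q)\mathbf h+2t\Delta\mathbf 1\ \ge\ p(1-\theta)\alpha.$$
So the entries of $(I-\beta Q)^{-1}\alpha$ are bounded independently of $\gamma$. Lemma A.2 and (9) give $\mathcal W(v,v')\le Ct/\sqrt k$. ∎

### A.4 The Lower Bound in Theorem 3.2

Constants now depend only on $p$ and $\lambda$. Put $p_0=(2p(1-p))^3$ and $\Gamma=\lceil32/p_0\rceil$. For a collection $J$ of triples, let $\partial J$ be the set of elements that occur in an odd number of them.

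**Lemma A.5.** *There is $c_0>0$ such that, for all large $n$, there are $R=\Gamma n$ distinct triples $I_1,\dots,I_R\subset[n]$ with two properties. Each element lies in at most $144\Gamma$ triples, and $|\partial J|\ge|J|/2$ whenever $|J|\le c_0n$.*

*Proof.* Draw $2\Gamma n$ independent uniform triples. The probability that some $j$ of them cover at most $u=\lfloor7j/4\rfloor$ elements is at most
$$\binom{2\Gamma n}{j}\binom nu(u/n)^{3j}\le\big(C\Gamma(j/n)^{1/4}\big)^j.$$
For small $c_0$, the sum over $2\le j\le c_0n$ is at most $1/2$. Outside this event the triples are distinct. Moreover, any $j\le c_0n$ of them cover at least $2(7j/4)-3j=j/2$ elements exactly once.

Call a triple bad if one of its elements lies in at least $144\Gamma$ other triples. By Markov's inequality, each triple is bad with probability at most $1/8$. More than half are therefore bad with probability at most $1/4$. Choose an outcome avoiding both events, and keep $\Gamma n$ triples that are not bad. ∎

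Take $n=O(k)$ large enough for the lemma and for $c_0n\ge12(k+1)$.

**The graph.** Let $\Lambda\ge2$ and $N$ be integers, chosen below. The graph $G$ contains:

- a *collector* $v_*$, with $RN$ pendant *output leaves*;
- a *switch* $(i,a)$ for each $i\in[n]$ and $a\in\mathbb F_2$, with $\Lambda N$ pendant leaves;
- $N$ *gates* of type $(j,\sigma)$ for each $j\in[R]$ and $\sigma\in\mathbb F_2^{I_j}$, each adjacent to $v_*$ and to the three switches $(i,\sigma_i)$, $i\in I_j$.

Gates have degree four, so $G\in\mathcal G_4$.

Call $S$ *typical* if it contains a fraction $p(1\pm1/\Lambda)$ of the gates of each type and of the leaves of each switch. This event is independent of the switches, collector and output leaves. Its probability tends to one as $N\to\infty$.

**The source.** We specify $z$ first and recover $f$ from (3). Index the $d=2R$ coordinates by $(j,\epsilon)\in[R]\times\mathbb F_2$, and write $|\sigma|$ for the parity of $\sigma$. In coordinate $(j,\epsilon)$, the source equals:

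- $1$ on the switches $(i,a)$ with $i\in I_j$, and on their leaves;
- $-3t$ on the gates $(j,\sigma)$ with $|\sigma|\ne\epsilon$;
- $-2t$ on all other gates $(j',\sigma)$ with $I_{j'}\cap I_j\ne\emptyset$;
- $0$ elsewhere.

By Lemma A.5, all rows have norm at most $C$, and gate rows have norm at most $Ct$. Set
$$f=z+\gamma(z-\mathsf Tz),$$
so that (3) holds.

The constraint is inactive at switches and their leaves, because the right side of (2) is nonnegative there. Let $u$ be a present switch with $l$ sampled leaves. Eliminating the leaves gives
$$\Big(1+\frac{tl}{1+t}\Big)(y_u-z_u)=t\sum_{\text{sampled gates }w\sim u}(y_w-y_u).\tag{10}$$
For typical $S$, this yields $\|y_u-z_u\|\le C/\Lambda$. Choose $\Lambda=O(1+\gamma)$ so that this is at most $1/(6(1+\gamma))$.

It follows that $\gamma\|(z-\mathsf Tz)_u\|\le1$ at switches when $N$ is large. At gates and leaves, Lemma A.1(b) gives $\|y_w-z_w\|\le Ct$. At the collector, (2) bounds $\|y_{v_*}\|$ by the largest norm at a neighbor, which is at most $Ct$.

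Since $\gamma t\le\lambda$, every row of $f$ has norm at most $C$. The ReLU problem is positively homogeneous, so normalizing $f$ at the end costs only a constant.

**A twisted copy that $k$-WL cannot detect.** For $\tau\in\mathbb F_2^R$, let $G^\tau$ be a copy of $G$ in which coordinates $(j,0)$ and $(j,1)$ of $f$ are exchanged whenever $\tau_j=1$. Its embeddings are those of $G$ with the same exchanges. We claim that the two collectors are $k$-WL-equivalent for every $\tau$.

Give a gate $(j,\sigma)$ the *support* $I_j$. Give a switch $(i,a)$ and its leaves the support $\{i\}$, and all remaining nodes the empty support. A vector $x\in\mathbb F_2^n$ acts as a graph automorphism by adding its entries to the labels $a$ and $\sigma$. Write $x(I)=\sum_{i\in I}x_i$. Then
$$z_{x\cdot v,\,(j,\epsilon+x(I_j))}=z_{v,\,(j,\epsilon)},$$
and $\mathsf Tz$ and $f$ inherit this symmetry.

If the support of $v$ is not $I_j$, flipping an element of $I_j$ outside that support shows that $f_{v,(j,0)}=f_{v,(j,1)}$. Hence the map $v\mapsto x\cdot v$ from $G$ to $G^\tau$ preserves $f$ at every node that is not a gate. At a gate with support $I_j$, it preserves $f$ whenever $x(I_j)=\tau_j$.

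For $A\subseteq[n]$ with $|A|\le3(k+1)$, define
$$\mathcal J_A=\{J\subseteq[R]:|J|\le c_0n,\ \partial J\subseteq A\}.$$
Every member has size at most $2|A|\le c_0n/2$. So $\mathcal J_A$ is a vector space under symmetric difference, and $\partial$ is injective on it.

Call $x\in\mathbb F_2^A$ *admissible* if $x(\partial J)=\sum_{j\in J}\tau_j$ for all $J\in\mathcal J_A$. The empty assignment is admissible, and so are restrictions of admissible assignments.

An admissible $x$ extends admissibly to any $A'\supseteq A$ of size at most $3(k+1)$. Indeed, $x$ is a linear functional on subsets of $A$, and $\partial J\mapsto\sum_{j\in J}\tau_j$ is one on $\partial\mathcal J_{A'}$. They agree on the intersection $\partial\mathcal J_A$ of their domains, so they have a common extension.

Consider all maps $v\mapsto x\cdot v$ on at most $k+1$ nodes, with $x$ admissible on the union of their supports. These are partial isomorphisms from $G$ to $G^\tau$, and the family is closed under restriction. To respond to a member with at most $k$ pairs, treat each possible support separately: extend $x$ to include it, and move all nodes with that support by the extension.

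Unions of one such map with the inverse of another, of total size at most $k+1$, form a $k$-system on $G\sqcup G^\tau$. This proves the claim. It also shows that corresponding output leaves are equivalent.

**What the collector computes.** Assume that $S$ is typical and contains $v_*$. Say that $(j,\epsilon)$ *fires* if some $\sigma\in\mathbb F_2^{I_j}$ of parity $\epsilon$ has all three of its switches in $S$.

If $(j,\epsilon)$ does not fire, that coordinate of $y_{v_*}$ is zero. To verify this, set the coordinate to zero on all gates, the collector and the output leaves, and solve (2) on the switches and their leaves. The resulting values lie in $[0,1]$ and vanish for $i\notin I_j$.

A gate with source $-2t$ has at most two positive neighbors, because the coordinate does not fire and distinct triples share at most two elements. A gate with source $-3t$ has at most three, and every other gate has none. So the right side of (2) is nonpositive at every gate, and the candidate is the solution.

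If $(j,\epsilon)$ fires, at least $pN/2$ sampled gates have three neighboring switches of value at least $5/6$. Each such gate has value at least $t/(2(1+4\lambda))$. The collector has degree $9RN$. Once $tRN\ge1$, its value is therefore at least
$$\eta=\frac{pt}{40(1+4\lambda)R}.$$

Put $\nu_i=\mathbf 1_{(i,0)\in S}-\mathbf 1_{(i,1)\in S}$ and $\mathbf w_j=\prod_{i\in I_j}\nu_i$. Define the $\sqrt2$-Lipschitz map
$$\Psi(y)_j=\min\{y_{(j,0)},\eta\}-\min\{y_{(j,1)},\eta\}.$$
If all three $\nu_i$ with $i\in I_j$ are nonzero, exactly one parity $\epsilon$ fires, and $\mathbf w_j=(-1)^\epsilon$. Otherwise both parities fire or neither does. Thus $\Psi(y_{v_*})=\eta\mathbf w$ in $G$. In $G^\tau$ it equals $\eta\mathbf w^\tau$, where $\mathbf w^\tau_j=(-1)^{\tau_j}\mathbf w_j$.

**Choosing the twist.** Let $\mathcal C$ be the set of all possible vectors $\mathbf w$. It contains $0$ and has at most $3^n$ elements. The expected number of nonzero entries of $\mathbf w$ is $p_0R$. So with probability at least $p_0/2$, there are at least $p_0R/2$ of them.

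Fix such a $\mathbf w$ and choose $\tau$ uniformly. By Hoeffding's inequality, $\mathbf w^\tau$ differs from a given member of $\mathcal C$ in fewer than $p_0R/8$ entries with probability at most $e^{-p_0R/16}\le e^{-2n}$. Since $3^ne^{-2n}\le1/2$, some fixed $\tau$ satisfies
$$\mathbb E\operatorname{dist}(\mathbf w^\tau,\mathcal C)\ge\frac{p_0}{4}\sqrt{p_0R/8}.$$

Use the 1-Lipschitz output layer $g(y)=\operatorname{dist}(\Psi(y),\eta\mathcal C)/\sqrt2$. In $G$, it vanishes on typical samples and is always at most $\eta\sqrt R$. For large $N$, the expected outputs at the two collectors therefore differ by at least
$$c\,\eta\sqrt R\ \ge\ c't/\sqrt k.$$
Normalizing $f$ completes the proof of Theorem 3.2. ∎

### A.5 Proof of Proposition 4.3

**The ReLU penalty.** A present output leaf has embedding $\frac t{1+t}y_{v_*}$ when $v_*\in S$, and zero otherwise. Rescaling $g$ separates corresponding output leaves by $c/\sqrt k$. For fixed $\gamma$, these leaves form a constant fraction of the nodes.

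**The case $\zeta=0$.** Constants may now depend on $\gamma$, but not on $\Lambda$. Keep the graph. Let $z_{v,(j,\epsilon)}$ equal $1$ on the gates $(j,\sigma)$ with $|\sigma|=\epsilon$, and zero elsewhere. Define $f$ as before. Its rows have norm at most $1+2\gamma$, and the proof of WL equivalence is unchanged.

For typical $S\ni v_*$, let $\mu$ be column $v_*$ of $(I+tL_S)^{-1}$. It is a probability vector, largest at $v_*$, and $y_{v_*}=\sum_x\mu_xz_x$. Applying (10) to $\mu$ gives $\mu_x\le C\mu_{v_*}/\Lambda$ on the switches and their leaves. A sampled gate $w$ with $i$ sampled switches therefore has
$$\mu_w=t\mu_{v_*}\big(a_i+O(1/\Lambda)\big),\qquad a_i=\frac1{1+t+ti},$$
where the error term is nonnegative. Summing all entries of $\mu$ shows that $\mu_{v_*}=\Theta(1/(RN))$.

The sum of these $a_i$ over the eight types $(j,\sigma)$, with signs $(-1)^{|\sigma|}$, is
$$\mathbf w_j(a_3-3a_2+3a_1-a_0)=-6t^3a_0a_1a_2a_3\,\mathbf w_j.$$
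Consequently,
$$y_{v_*,(j,1)}-y_{v_*,(j,0)}=\frac{A(S)}R\big(\mathbf w_j+O(1/\Lambda)\big),\qquad0<c_1\le A(S)\le c_2.$$

Fix a large constant $\Lambda$ and put $\eta=c_1/(3R)$. The difference has absolute value at most $\eta$ if $\mathbf w_j=0$. Otherwise it has absolute value at least $2\eta$ and the sign of $\mathbf w_j$. A coordinatewise 1-Lipschitz map thus converts it to $\eta\mathbf w$. The choice of twist and the passage to output leaves proceed as before. ∎

### A.6 Proof of Theorem 4.1

Use the source $\bar z$ of Lemma A.2. Start with $y^{(0)}=0$, and obtain $y^{(i+1)}$ by solving (2) with $y^{(i)}$ on the right side. All iterates have rows of norm at most $1$. By induction, $\|y_v-y_v^{(K)}\|$ is at most the probability that the stopped walk from $v$ makes at least $K$ moves.

Its expected number of moves is $\sum_x(I+tL_S)^{-1}_{vx}\,tn_x$. Averaging over $v$, and over $S$ given $v\in S$, gives $tp\bar d$. So the average truncation error is at most $tp\bar d/K$.

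The proof of Lemma A.1(c) also applies to the iterates. For $i\le K$, deleting $u$ changes $y_w^{(i)}$ by at most twice the probability that simple random walk from $w$ visits $u$ within $K$ steps. Take $\rho=1-1/(2K)$, so that $\rho^K\ge1/2$. Then $r=y^{(i)}$, extended by zero, satisfies (5) with $\mathcal L=V$ and $B=4$. Let $\delta_i$ be the associated function $\delta$.

Lemma A.4(ii) with $|U|=1$, followed by (2), gives
$$\delta_{i+1}(b+5q+1)\le\delta_i(b)+CK/\sqrt q,\qquad\delta_0=0.$$
The same right side bounds the expected distance under the coupling.

For large $k$, take $K=\lceil k^{1/7}\rceil$ and $q=\lfloor k/(7K)\rfloor$, so that $K(5q+1)\le k-1$. The average of $\omega_v$ is then at most
$$CK^{5/2}/\sqrt k+2tp\bar d/K\le C(1+\bar d)k^{-1/7}.$$
Since $Q$ is doubly stochastic, Lemma A.2 multiplies this bound by at most $3+2\gamma$. Bounded $k$ is covered by $\mathcal W\le2$. ∎

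### A.7 Proof of Theorem 4.2

The coordinates decouple, so take $d=1$. On functions $y_v(S)$, defined for $v\in S$, use the inner product
$$\langle y,\tilde y\rangle=\sum_v\mathbb E[y_v\tilde y_v\mid v\in S].$$
Expand in the orthonormal Walsh basis:
$$y_v=\sum_{T\not\ni v}\hat y_v(T)\prod_{u\in T}\frac{\mathbf 1_{u\in S}-p}{\sqrt{p(1-p)}}.$$
Let $y^j$ be the part with $|T|=j$, so that $y^0=M$. Put $\kappa=\sqrt{(1-p)/p}$. For an edge $vu$ and a set $T$ containing neither endpoint, define
$$D(vu,T)=\hat y_v(T\cup u)-\hat y_u(T\cup v),\qquad F(vu,T)=\hat y_v(T)-\hat y_u(T)+\kappa D(vu,T).$$
The $F(vu,T)$ are the Walsh coefficients of $y_v-y_u$, conditioned on both endpoints being present.

Let $D_j$ and $F_j$ collect the entries with $|T|=j$, counting each edge once. After eliminating $M$ and dividing by $p$, the energy (1) is $a(y,y)-2\langle f,y\rangle$ plus a constant, where
$$a(y,y)=\|y^0\|^2+(1+\gamma)\sum_{j\ge1}\|y^j\|^2+\lambda p\sum_{j\ge0}\|F_j\|^2.$$

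**Decay of the high-degree part.** Group the entries of $D_j$ by $U=T\cup\{u,v\}$. Each group contributes the Laplacian form of $G[U]$ at the vector $(\hat y_v(U\setminus v))_{v\in U}$. A simple graph on $j+2$ nodes has Laplacian norm at most $j+2$. Therefore
$$\|D_j\|^2\le(j+2)\|y^{j+1}\|^2.\tag{11}$$

Now let $y$ be the minimizer. Put $E_{-1}=\|f\|^2$ and, for $j\ge0$,
$$E_j=\sum_{i>j}\big((1+\gamma)\|y^i\|^2+\lambda p\|F_i\|^2\big).$$
Since $\|y\|^2\le a(y,y)=\langle f,y\rangle$, we have $a(y,y)\le E_{-1}$.

Testing the optimality condition against $\sum_{i>j}y^i$ gives $E_j=-\lambda p\kappa\langle F_j,D_j\rangle$. By Cauchy–Schwarz and (11),
$$E_j^2\le s^2(E_{j-1}-E_j)(E_j-E_{j+1})\qquad(0\le j\le k-1).$$
The sequence is nonnegative and nonincreasing, so $E_j\le s^2E_{j-1}$. The arithmetic–geometric mean inequality also gives $2E_j\le s(E_{j-1}-E_{j+1})$, and hence $(1+2/s)E_{j+1}\le E_{j-1}$.

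Let $\epsilon$ denote the factor multiplying $\|f\|_F$ in the theorem. For the tail $y^{\ge k}=\sum_{i\ge k}y^i$, these two recursions and (11) give
$$a(y^{\ge k},y^{\ge k})=E_{k-1}+\lambda p\kappa^2\|D_{k-1}\|^2\le(1+s^2)E_{k-1}\le\epsilon\|f\|^2.$$

**The approximation.** Minimize the energy over functions of degree at most $k-1$, and let $\widetilde M$ be the degree-zero part of the solution. Write $e_f$ for the difference between the true and restricted solutions.

The restricted solution is the $a$-orthogonal projection of the true one, so $a(e_f,e_f)\le\epsilon\|f\|^2$. For any $\tilde f\in\mathbb R^V$, orthogonality gives
$$\langle\tilde f,M-\widetilde M\rangle=a(e_{\tilde f},e_f)\le\epsilon\|\tilde f\|\|f\|.$$
This is the claimed error bound.

**WL invariance.** Set coefficients of degree at least $k$ to zero. For $|T|\le k-1$, the restricted optimality equations are
$$(1+\gamma\mathbf 1_{T\ne\emptyset})\hat y_v(T)+\lambda p\sum_{u\sim v,\ u\notin T}F(vu,T)+\lambda p\kappa\sum_{u\sim v,\ u\in T}F(vu,T\setminus u)=f_v\mathbf 1_{T=\emptyset}.$$
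Call a coefficient vector invariant if $\hat y_v(T)=\hat y_{\varphi v}(\varphi T)$ for every safe $\varphi$ with domain $T\cup\{v\}$. Such a map has at most $k$ pairs. For an invariant vector, its response matches the terms on the left at $(v,T)$ with equal terms at $(\varphi v,\varphi T)$.

The operator on the left therefore preserves the finite-dimensional space of invariant vectors. It is positive definite, so its inverse preserves that space too. The right side is invariant, and hence so is the solution. Taking $T=\emptyset$ shows that $\widetilde M$ is constant on classes. ∎

## Appendix B: Limitations

The results concern exact minimizers with the combinatorial Laplacian, independent node sampling, and the limit of many subgraphs. They do not cover the ShadowKHop sampler used in the MuseGNN experiments.

The lower bounds use embedding dimension $O(k)$ and an output layer restricted only by its Lipschitz constant. We make no claim that training finds this layer, and we do not determine the margin at fixed dimension. The matching bounds are proved on $\mathcal G_\Delta$. The rates in Theorems 4.1 and 4.2 are not claimed to be optimal.
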